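# Tree size and redundancy of objective branching with three or more objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Objective branching splits a node of a multi-objective Branch-and-Bound (B&B) tree by bounding the objectives from above. With three or more objectives the resulting cones overlap, and the existing remedy merges them until no redundancy is left. In this paper, we determine how much redundancy a small tree must keep. We consider trees that use the linear relaxation and branch on single variables or on arbitrary cones. Their redundancy is the largest number of subproblems, on different branches and with compatible variable fixings, that search the same point. Suppose that there are at most $N$ non-dominated points and that each search zone alone can be proved empty with at most $N$ nodes. With three objectives, the worst-case redundancy needed for a tree of quasi-polynomial size is $2^{\Theta(\sqrt{\log N})}$. With a fixed number $p\ge4$ of objectives, it is $N^{\lfloor p/2\rfloor-1\pm o(1)}$. The lower bounds hold for all selection rules, on instances with large coefficients and polynomial encoding length. The upper bounds are existence results that use the non-dominated set.

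**Keywords:** multi-objective combinatorial optimization; branch & bound; objective branching; redundancy; lower bounds

## 1 Introduction

A decision maker with several conflicting objectives often wants to see all non-dominated trade-offs. An exact method for a *multi-objective combinatorial optimization* (MOCO) problem must find these points and also prove that no others exist. The region to be proved empty is a union of cones, called search zones. Dächert and Klamroth (2015) show that $N$ points define at most $2N+1$ zones with three objectives. With $p$ objectives there are $O(N^{\lfloor p/2\rfloor})$ zones (Kaplan et al., 2008; Klamroth et al., 2015).

*Objective space search* algorithms treat the zones separately, so a point may be searched once for every zone containing it. *Decision space search* algorithms use one Branch-and-Bound (B&B) tree and fathom nodes by comparing bound sets (Sourd and Spanjaard, 2008). *Objective branching* combines the two by creating subproblems with constraints $z(x)\leqq s$. Stidsen et al. (2014) introduce it for two objectives, and Gadegaard et al. (2019) and Parragh and Tricoire (2019) strengthen it.

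Forget et al. (2020) extend objective branching to any number of objectives. They observe that *sparsity* (subproblems should not overlap) then conflicts with *tightness* (dominated regions should be discarded). They give priority to sparsity and merge overlapping cones into super local upper bounds. In their experiments, branching on all of these is generally slower than using one cone. Forget and Parragh (2022) later obtain speed-ups by adding probing.

It is natural to ask whether a rule that tolerates a little redundancy could do as well as treating each zone separately. We show that in the worst case it cannot, and we find how much redundancy is needed. Our trees use the linear relaxation without cuts and branch on single variables or on cones. For problems with at most $N$ non-dominated points, in which each zone alone can be proved empty with at most $N$ nodes, we make three contributions:

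1. For $p=3$, we show that the worst-case redundancy needed for a tree of quasi-polynomial size is $2^{\Theta(\sqrt{\log N})}$.

2. We determine the worst-case size of a smallest tree of redundancy at most $R$ on both sides of this threshold. With $\lambda=\log N/\log R$, it is $2^{2^{\Theta(\lambda)}}$ for $\log^4N\le R\le2^{\sqrt{\log N}/3}$. It is $N^{\Theta(\lambda)}$ for $2^{c_0\sqrt{\log N}}\le R\le N$, where $c_0$ is a constant.

3. For fixed $p\ge4$, we show that the threshold is $N^{\lfloor p/2\rfloor-1\pm o(1)}$. Compared with the number of zones, a quasi-polynomial tree can thus save one power of $N$ and no more.

The lower bounds hold even if the non-dominated set is known in advance, and use coefficients with $O(N)$ bits. The upper bounds assume that this set is known.

We are not aware of published bounds that relate tree size to redundancy. Lower bounds on single-objective trees go back to Jeroslow (1974); see also Dey et al. (2023). The closest geometric results concern the shallow partitions of Matoušek (1992). His crossing number $K^{1-1/\lfloor p/2\rfloor}$ for $K$ parts corresponds to our exponent when $K=N^{\lfloor p/2\rfloor}$. In low dimensions, Afshani and Chan (2009) and Mulzer and Werner (2012) prove nearly logarithmic lower bounds for a single such partition. Our tri-objective bound instead comes from overlap that multiplies along a tree.

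Section 2 defines trees and redundancy. Section 3 reduces lower bounds to a problem on a grid, and Section 4 gives the hard instances. Section 5 constructs trees with low redundancy, and Section 6 concludes.

## 2 Definitions and notations

Consider a feasible MOCO problem

$$P:\quad\min\{z(x)\mid x\in\mathcal X^{LP}\cap\{0,1\}^n\},$$

where the polytope $\mathcal X^{LP}\subseteq[0,1]^n$ and the $p\ge2$ linear objectives have integer coefficients. Its non-dominated set $\mathcal Y_N$ has at most $N\ge2$ points. The number $p$ is fixed, $q=\lfloor p/2\rfloor$, and $\log$ has base 2. Quasi-polynomial means $2^{(\log N)^{O(1)}}$.

We write $y\leqq s$, and say that $y$ lies *below* $s$, if $y_k\le s_k$ for all $k$. The cone with *apex* $s$ is $C(s)=\{y\mid y\leqq s\}$. Components may equal $\infty$.

### 2.1 Search region and local upper bounds

For a finite set $\mathcal S\subset\mathbb Z^p$, let

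$$\mathcal Z(\mathcal S)=\{y\mid\text{for every }v\in\mathcal S\text{ there is a }k\text{ with }y_k\le v_k-1\}.$$

A point with components in $\mathbb Z\cup\{\infty\}$ belongs to $\mathcal Z(\mathcal S)$ if and only if its cone contains no point of $\mathcal S$. The maximal points of $\mathcal Z(\mathcal S)$ form the set $\mathcal N(\mathcal S)$ of *local upper bounds*, shifted by one unit as in Forget et al. (2020). For $\mathcal S\neq\emptyset$, the results cited above give

$$|\mathcal N(\mathcal S)|=O(|\mathcal S|^q),\qquad\text{and}\qquad|\mathcal N(\mathcal S)|\le2|\mathcal S|+1\ \text{ if }p=3.\tag{1}$$

The region that must be proved empty is $\mathcal Z=\mathcal Z(\mathcal Y_N)$.

### 2.2 B&B trees and redundancy

Each node $\eta$ has a set of variable fixings and an apex $s(\eta)$. Let $\mathcal X^{LP}(\eta)$ be the set of $x\in\mathcal X^{LP}$ that satisfy the fixings and $z(x)\leqq s(\eta)$. The *search area* of $\eta$ is $\mathcal A(\eta)=z(\mathcal X^{LP}(\eta))\cap\mathcal Z$.

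**Definition 1.** *A B&B tree is a finite tree whose root has no fixings and apex $(\infty,\dots,\infty)$, and in which every node $\eta$ is one of the following:*

- *a leaf with $\mathcal A(\eta)=\emptyset$;*
- *a variable branching node, whose two children keep the apex and fix one more variable to 0 and to 1;*
- *an objective branching node, whose children keep the fixings, have apexes below $s(\eta)$, and have cones that cover $\mathcal A(\eta)$.*

*The size of the tree is its number of nodes.*

Every set $\mathcal U$ of feasible points satisfies $\mathcal Z\subseteq\mathcal Z(\mathcal U)$. Hence every run of the algorithm of Forget et al. (2020) gives such a tree, whatever the selection rules and the initial upper bound set. Two nodes are *incomparable* if neither is an ancestor of the other.

**Definition 2.** *Two nodes are parallel if they are incomparable and no variable is fixed to 0 in one and to 1 in the other. The redundancy of a tree is the largest number of pairwise parallel nodes whose search areas have a common point.*

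Parallel nodes descend from different children of an objective branching node. A common point of their search areas is attained by the relaxation of that node and lies in both cones, which is a situation that merging rules out. The trees of Forget et al. (2020) therefore have redundancy at most 1.

**Definition 3.** *The zone size of $P$ is the least integer $T\ge2$ with the following property. For every $u\in\mathcal N(\mathcal Y_N)$, variable branching alone can produce a tree with at most $T$ nodes in which no leaf relaxation has a solution with $z(x)\leqq u$.*

Thus $T$ measures the work needed for one zone. Branching at the root on all local upper bounds gives size $O(N^qT)$ and redundancy $O(N^q)$.

## 3 General framework for the lower bounds

We first replace B&B trees by a combinatorial object. Fix a non-empty set $\mathcal O$ of *targets* in the grid $\{0,\dots,m\}^p$, none below another and none equal to $(m,\dots,m)$. Let $D$ be the set of grid points that lie below a target. Let $V$ be the set of minimal grid points outside $D$.

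**Definition 4.** *A strategy for $\mathcal O$ is a finite tree in which each node $\eta$ has an apex $s(\eta)\in\mathbb Z^p$ and a set $F(\eta)\subseteq\mathcal O$ of cleared targets. A point $w\in D$ is open at $\eta$ if it lies below $s(\eta)$ and below no target in $F(\eta)$. The root has apex $(m,\dots,m)$ and no cleared target. Every node is one of the following:*

- *a leaf without open points;*
- *a clearing node, whose only child keeps the apex and has at most one additional cleared target;*
- *a splitting node, whose children keep $F(\eta)$, have apexes below $s(\eta)$, and have cones that cover the points open at $\eta$.*

*The cost of the strategy is $\max_\eta|F(\eta)|$. Its redundancy is the largest number of pairwise incomparable nodes with a common open point.*

If a target is open at $\eta$, there is a downward path from $\eta$ on which it stays open and which ends at a node that clears it. We say that we *follow* the target.

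**Proposition 1.** *For every integer $t\ge1$, there is a MOCO problem with $|V|$ non-dominated points and $T\le2^{t+1}+2p-1$ such that the following holds for all integers $R,d\ge1$. If every strategy of redundancy at most $R$ has cost at least $d$, then every B&B tree of redundancy at most $R$ has size at least $2^{td}$. The problem has $O(m+t|\mathcal O|)$ variables, $O(m+2^t|\mathcal O|)$ constraints, and coefficients with $O(m+t)$ bits.*

*Proof.* Let $\Gamma=2^p$, $M=\Gamma^{m+1}$ and $\phi(w)=(\Gamma^{w_1},\dots,\Gamma^{w_p})$. With binary variables $\delta$, $\pi^+$ and $\pi^-$, the objectives are

$$z_k=\sum_{i=0}^{\log M-1}2^i\delta_{ki}+M\sum_{j=1}^{2t|\mathcal O|}(\pi^+_{kj}-\pi^-_{kj}).$$

There are further binary variables $\theta_{kj}$, and $t$ binary variables $x_{o1},\dots,x_{ot}$ for each target $o$. The constraints are

$$1\le z_k\le M-1,\qquad z_k\ge\Gamma^{j+1}\theta_{kj}\qquad(1\le k\le p,\ 0\le j\le m),\tag{2}$$

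$$\sum_{k=1}^p\Big(\frac{z_k}{\Gamma^{o_k+1}}+p\,\theta_{k,o_k}\Big)+2p\sum_{i=1}^t|x_{oi}-\epsilon_i|\ge p\qquad(o\in\mathcal O,\ \epsilon\in\{0,1\}^t).\tag{3}$$

Here $|x_{oi}-\epsilon_i|$ stands for $x_{oi}$ or $1-x_{oi}$, as in the cropped cube of Chvátal et al. (1989). Multiplying (3) by $M$ gives integer data.

*Non-dominated set.* Take a feasible binary solution and let $w_k=\lfloor\log_\Gamma z_k\rfloor$. For each target $o$, constraint (3) with $\epsilon=x_o$, together with (2), gives a $k$ with $z_k\ge\Gamma^{o_k+1}$. Hence $w\notin D$, and $\phi(v)\leqq z$ for some $v\in V$.

Conversely, let $v\in V$. Choose $\delta$ and $\pi^\pm$ so that $z=\phi(v)$, and set $\theta_{kj}=1$ exactly when $j<v_k$. Each target has $o_k<v_k$ for some $k$, so this solution is feasible. Thus $\mathcal Y_N=\phi(V)$.

*Zone size.* Let $u\in\mathcal N(\mathcal Y_N)$. If some $u_k<1$, then (2) already excludes $C(u)$. Otherwise, let $w$ be the largest grid point with $\phi(w)\leqq u$. Then $w\in D$, so $w$ lies below a target $o$. Every relaxed solution with $z\leqq u$ has $z_k<\Gamma^{o_k+1}$ for all $k$.

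Branch on $\theta_{1,o_1},\dots,\theta_{p,o_p}$, always continuing in the 0-branch. Each 1-branch excludes $C(u)$ by (2). Then branch completely on $x_{o1},\dots,x_{ot}$. Each resulting leaf excludes $C(u)$ by (3). This takes $2p+2^{t+1}-1$ nodes.

*Tree size.* Clearing all targets along a path is a strategy of redundancy 1, so $d\le|\mathcal O|$. Suppose that a B&B tree of redundancy at most $R$ has fewer than $2^{td}$ nodes. Assign 0 to the $\theta$-variables and independent uniform bits to all other variables. Keep the nodes whose fixings agree with this assignment. A node that fixes at least $td$ variables other than $\theta$ is kept with probability at most $2^{-td}$. We can therefore choose an assignment for which no such node is kept.

For a kept node $\eta$, let $F(\eta)$ consist of the targets whose $t$ variables are all fixed. Then $|F(\eta)|<d$. Define a grid apex whose $k$th component is the largest $j\in\{0,\dots,m\}$ with $p\Gamma^j\le s_k(\eta)$, or $-1$ if there is none. We claim that

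$$w\text{ is open at }\eta\quad\Longrightarrow\quad p\,\phi(w)\in\mathcal A(\eta).\tag{4}$$

Set $\theta=0$, the free $x$-variables to $1/2$, and the free $\delta$-variables to 0. To obtain $z_k=p\Gamma^{w_k}$, the sum $\sum_j(\pi^+_{kj}-\pi^-_{kj})$ must take a prescribed value in $(-1,1)$. This is possible in the relaxation: if $f<t|\mathcal O|$ of its variables are fixed, at least $f+1$ of each sign are free.

Constraint (2) and the cone constraint then hold. For $o\notin F(\eta)$, a free $x$-variable contributes $p$ to (3). For $o\in F(\eta)$, some $k$ has $w_k>o_k$, and $z_k$ contributes at least $p$. Finally, each $v\in V$ has $w_k<v_k$ for some $k$, and then $p\Gamma^{w_k}\le\Gamma^{v_k}-1$. Thus $p\,\phi(w)\in\mathcal Z$, which proves (4).

By (4), the kept nodes form a strategy, in which variable branching nodes are clearing nodes and objective branching nodes are splitting nodes. Incomparable kept nodes are parallel, so (4) also shows that its redundancy is at most $R$. Its cost is less than $d$, a contradiction. □

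## 4 Lower bounds for objective branching

All problems in this section come from Proposition 1 and have encoding length polynomial in $N$.

### 4.1 Three objectives and small redundancy

Our construction has two rows of targets. A cone that covers a stretch of either row also covers a stretch of a third row lying below both. A cheap strategy must separate the first two rows, so it covers most of the third row twice. The third row consists of smaller copies of the construction, and the duplication repeats in each copy.

Fix integers $d,R\ge1$, and let

$$K=64dR,\qquad L=\lfloor\log_{3/2}R\rfloor+2,\qquad m=K^L.$$

For $0\le\ell\le L$, the *blocks* of level $\ell$ are the intervals $[iK^{L-\ell},(i+1)K^{L-\ell}]$ with $0\le i<K^\ell$. A block of level $\ell<L$ has $K$ sub-blocks, and their $K-1$ shared endpoints are its *separators*. Each $j\in\{1,\dots,m-1\}$ is a separator of exactly one block, whose right endpoint we denote by $\beta(j)$. The two targets of *index* $j$ are

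$$o^j=(j,\ m-j,\ \beta(j)),\qquad\bar o^j=(\beta(j),\ m-j,\ j).$$

Since $\beta(j)>j$, neither lies below the other. Moreover, for $1\le i\le i'\le m-1$,

$$(i,\ m-i',\ i)\text{ lies below a given target of index }j\quad\Longleftrightarrow\quad i\le j\le i'.\tag{5}$$

Taking $i=i'$ shows that no target lies below a target of another index.

A node $\eta$ *holds* the block $[\alpha,\beta]$ if $(\beta,m-\alpha,\beta)\leqq s(\eta)$ and no target in $F(\eta)$ has its index in the open interval $(\alpha,\beta)$.

**Lemma 1.** *Consider a strategy of cost at most $d$ and redundancy at most $R$. If $\eta$ holds a block of level less than $L$, then at least $3K/4$ of its sub-blocks are each held by two incomparable descendants of $\eta$.*

*Proof.* Let $[\alpha,\beta]$ be the block. Call a node *wide* if its apex satisfies $s_1\ge\beta$ and $s_3\ge\beta$. Start at the wide node $\eta$. As long as the current node has a wide child, move to a wide child with largest $s_2$. Let $F^*$ be the cleared set at the end of this path. It contains the cleared sets of all nodes on the path, and $|F^*|\le d$.

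Let $j$ be a separator of the block that is not the index of a target in $F^*$. Let $\zeta$ be the last node on the path with $s_2\ge m-j$. Both $o^j$ and $\bar o^j$ are open at $\zeta$, so $\zeta$ is not a leaf. By the choice of the path, $\zeta$ has no wide child with $s_2\ge m-j$. Hence it is a splitting node, and it has children $\chi(j)$ and $\bar\chi(j)$, neither of them wide, whose cones contain $o^j$ and $\bar o^j$, respectively.

The apex of $\chi(j)$ has $s_1<\beta\le s_3$, and that of $\bar\chi(j)$ has $s_3<\beta\le s_1$. No node is therefore of both kinds. All these nodes are children of path nodes and lie off the path, so distinct ones are incomparable. Their cleared sets are contained in $F^*$.

Divide the sub-blocks into $8d$ groups of $8R$ consecutive ones. For at least $7d$ groups, no target in $F^*$ has its index in the interior of the group's interval. Fix such a group, with inner separators $j_1<\dots<j_{8R-1}$. By (5), the point $(j_1,m-j_{8R-1},j_1)$ is open at every $\chi(j_i)$ and every $\bar\chi(j_i)$. If there are $n_1$ distinct nodes of the first kind and $n_2$ of the second, then $n_1+n_2\le R$.

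Suppose that $\chi(j_i)=\chi(j_{i'})$ for some $i'>i$. The apex of this node lies above $(j_{i'},m-j_i,\beta)$, so the node holds $[j_i,j_{i+1}]$. Such an $i'$ exists unless $i$ is the last occurrence of its node, which happens for $n_1-1$ indices $i\le8R-2$. The same argument applies to $\bar\chi$. Hence at least

$$8R-2-(n_1-1)-(n_2-1)\ge7R$$

sub-blocks of the group are held by nodes of both kinds. In total, this gives at least $49dR\ge3K/4$ sub-blocks. □

**Theorem 1.** *Let $N$ be sufficiently large, and let $R$ be an integer with $1\le R\le2^{\sqrt{\log N}/3}$. There is a tri-objective problem with at most $N$ non-dominated points, $O(N)$ variables and $T\le9$, for which every B&B tree of redundancy at most $R$ has size at least*

$$2^{N^{1/(8\log(2R))}}.$$

*Proof.* Suppose that a strategy for the targets above has cost at most $d$ and redundancy at most $R$. For each block, take the largest number of pairwise incomparable nodes that hold it. Let $H_\ell$ be the average of these numbers over the blocks of level $\ell$.

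The root holds $[0,m]$, so $H_0\ge1$. Descendants of incomparable nodes are incomparable, so Lemma 1 gives $H_{\ell+1}\ge\frac32H_\ell$. Some block of level $L-1$ is thus held by at least $(3/2)^{L-1}>R$ pairwise incomparable nodes. For a separator $j$ of this block, $o^j$ is open at all of them. This is a contradiction, so redundancy at most $R$ forces cost greater than $d$.

An integer point lies below no target exactly when its negative belongs to $\mathcal Z(-\mathcal O)$. Each point of $V$ is therefore the componentwise maximum of $0$ and $-u$ for some $u\in\mathcal N(-\mathcal O)$. By (1), $|V|\le4m$.

Let $X=N^{1/(8\log(2R))}$ and $d=\lceil X\rceil$. For large $N$ we have $\log(2R)\le\sqrt{(\log N)/8}$, and hence $X\ge\max\{2R,64\}$. It follows that $K\le X^3$. Since $L\le2\log(2R)$, we get $m\le N^{3/4}$ and $|V|\le N$. Proposition 1 with $t=1$ completes the proof. □

Throughout this range of $R$, the bound is at least $2^{2^{\sqrt{(\log N)/8}}}$, which exceeds every quasi-polynomial. On the same instances, unrestricted redundancy permits a tree with $O(N)$ nodes.

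### 4.2 Three objectives and large redundancy

A simpler instance shows that trees of polynomial size can require polynomial redundancy.

**Theorem 2.** *For every $N\ge16$, there is a tri-objective problem with $N$ non-dominated points and $T\le N$ such that, for every integer $R\ge1$, every B&B tree of redundancy at most $R$ has size at least $(N/8)^{\log N/\log(3R)}$.*

*Proof.* Let $m=N$ and take the targets $(j,m-j,m)$ for $0\le j\le m$. Then $V=\{(j,m+1-j,0)\mid1\le j\le m\}$. Consider a strategy of redundancy at most $R$. We show by induction that if $(3R)^i$ consecutive targets are open at $\eta$, then some descendant has at least $|F(\eta)|+i+1$ cleared targets. For $i=0$, follow the open target.

For $i\ge1$, let $I$ be the set of indices of these targets. Follow each of them, stopping at the first node that clears any target with index in $I$. Distinct stopping nodes are incomparable, and $(\min I,m-\max I,0)$ is open at each. There are thus at most $R$ of them, and one has at least $3(3R)^{i-1}$ of the targets in its cone. The targets of $I$ in a cone are consecutive. After one is cleared, at least $(3R)^{i-1}$ consecutive ones remain open, which completes the induction.

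Applied at the root, this gives cost greater than $\log N/\log(3R)$. Now use Proposition 1 with $t=\lfloor\log N\rfloor-2$, for which $2^t>N/8$ and $T\le N/2+5\le N$. □

### 4.3 Four or more objectives

With four or more objectives, polynomial redundancy is needed even for quasi-polynomial size.

**Theorem 3.** *Let $p\ge4$, $m\ge1$ and $N=qm$. There is a problem with $N$ non-dominated points and $T\le2p+3$ for which every B&B tree of size $S$ has redundancy*

$$R\ge\frac1q\Big(\frac{N}{q\log S}\Big)^{q-1}.$$

*Proof.* For $J\in\{0,\dots,m\}^q$, take the target $o^J=(J_1,m-J_1,\dots,J_q,m-J_q)$, with a last component $m$ if $p$ is odd. A grid point $w$ lies in $D$ if and only if $w_{2i-1}+w_{2i}\le m$ for all $i\le q$. Hence $|V|=qm$.

Let $w^{ij}$ have the entries $(j,m-j)$ in the $i$th pair of components and zeros elsewhere. It lies below $o^J$ exactly when $J_i=j$. In a strategy of cost $d$ and redundancy at most $R$, call a clearing node an *$(i,j)$-node* if $w^{ij}$ is open at the node but not at its child. For fixed $(i,j)$ these nodes are pairwise incomparable, so there are at most $R$ of them.

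Follow $o^J$ from the root. The path contains an $(i,J_i)$-node for every $i$. Charge $J$ to a triple $(\eta,i,J_i)$ for which this node $\eta$ is deepest. For every $i'\ne i$, the entry $J_{i'}$ is then the $i'$th index of one of the at most $d$ cleared targets at the child of $\eta$. Each triple is therefore charged at most $d^{q-1}$ times, and

$$(m+1)^q\le q(m+1)R\,d^{q-1}.$$

Thus $d\ge m/(qR)^{1/(q-1)}$. By Proposition 1 with $t=1$, the same lower bound holds for $\log S$. □

## 5 Objective branching with low redundancy

We now construct matching trees, given $\mathcal Y_N$. First, we build a hierarchy of cones in which each non-dominated point occurs rarely. Then we show that a small amount of variable branching extends this property to every point still being searched.

All apexes lie in the finite set $\mathcal E=\mathcal E_1\times\dots\times\mathcal E_p$, where $\mathcal E_k=\{v_k-1\mid v\in\mathcal Y_N\}\cup\{\infty\}$.

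### 5.1 A hierarchy of cones

Let $\rho>1$ and $\emptyset\ne W\subseteq\mathcal Y_N$. A *$\rho$-cover* for $W$ is a family of cones with apexes in $\mathcal E$ that covers $\mathcal N(W)$, where each cone contains at most $|W|/\rho$ points of $W$. The *load* of $v\in W$ is the number of these cones that contain it.

Part (i) of the next lemma uses the random sampling method of Clarkson and Shor (1989). Part (ii) uses the following theorem of Chan et al. (2012). When a finite point set in $\mathbb R^3$ is covered from a finite family of half-spaces with non-negative costs, the cheapest cover costs at most a constant times the cheapest fractional cover. This also holds for cones: after each coordinate value is replaced by $4^{\text{rank}}$, the relation $y\leqq s$ becomes $\sum_ky_k/s_k\le3$.

**Lemma 2.** *There are numbers $a,b,\Delta\ge1$, depending only on $p$, $N$ and $\rho$, with the following property. For every $W$ and every probability distribution $\mu$ on $W$, some $\rho$-cover has at most $b$ cones, maximum load at most $\Delta$, and $\mu$-average load at most $a$. One may take either*

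*(i) $a=O((\rho\log N)^{q-1})$ and $b=\Delta=O((\rho\log N)^q)$, or*

*(ii) if $p=3$, $a=O(1)$, $b=O(\rho\log^2N)$ and $\Delta=O(\log N)$.*

*Proof.* (i) Let $\nu$ be the average of $\mu$ and the uniform distribution on $W$. Draw points independently from $\nu$, and let $\mathcal S_j$ consist of the first $j$ draws. Put $h=\lceil2\rho\ln(4(N+1)^p)\rceil$. A cone with more than $|W|/\rho$ points of $W$ misses $\mathcal S_h$ with probability at most $e^{-h/(2\rho)}$. Since $|\mathcal E|\le(N+1)^p$, with probability at least $3/4$ the cones of $\mathcal N(\mathcal S_j)$ form a $\rho$-cover for all $j\ge h$.

By (1), choose $b=O(h^q)$ with $b\ge h$ and $|\mathcal N(\mathcal S_j)|\le b$ for $j\le2h$. A point $u\in\mathcal N(\mathcal S_j)$ is maximal because each finite component is blocked by some draw. Deleting any draw other than these at most $p$ leaves $u$ a local upper bound. By symmetry, the $j$th draw creates at most $pb/j$ local upper bounds in expectation. Hence draws $h+1,\dots,2h$ create at most $pb$, and destroy at most $(p+1)b$, in expectation.

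A draw destroys every local upper bound whose cone contains it. For some $j$ with $h\le j<2h$, the expected $\nu$-average load of $\mathcal N(\mathcal S_j)$ is therefore at most $(p+1)b/h$. With probability at least $1/2$, the load is at most twice this number. Some outcome thus has both properties. Since $\mu\le2\nu$, we can take $a=4(p+1)b/h$.

(ii) Let $a_0=O(1)$ and $b_0=O(\rho\log N)$ be the values from (i). By the minimax theorem, there is a distribution on $\rho$-covers with at most $b_0$ cones under which every point of $W$ has expected load at most $a_0$. Perform $\kappa=\lceil c\log N\rceil$ rounds. In each round, pick every cone independently, with the probability that it has of occurring in this random cover.

By (1) and the Chernoff bounds, for a large constant $c$ some outcome has the following properties, counting repetitions:

- at most $2b_0\kappa$ cones are picked;
- every point of $W$ lies in at most $2a_0\kappa$ of them;
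- every point of $\mathcal N(W)$ lies in at least $\kappa/2$ of them.

Give each picked cone $C(s)$ the cost $\mu(C(s))$ and the value $2/\kappa$. This is a fractional cover of $\mathcal N(W)$ of cost at most $4a_0$. By the theorem of Chan et al., some subfamily is a cover of cost $O(1)$. This cost is its $\mu$-average load. □

To combine the covers, we share one weight function among all cones of a level. This form of the reweighting method (Welzl, 1992) follows Chan (2012).

**Lemma 3.** *Let $L\ge1$ be an integer and $\rho=(2N)^{1/L}$, and take $a,b,\Delta$ from Lemma 2. There is a tree $\mathcal H$ with levels $0,\dots,L$, whose vertices carry apexes in $\mathcal E$ and whose root carries $(\infty,\dots,\infty)$, such that:*

*(a) each vertex $s$ of level less than $L$ has at most $b$ children, all below $s$, whose cones cover $C(s)\cap\mathcal Z$, and no non-dominated point lies in more than $\Delta$ of these cones;*

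*(b) each apex of level $L$ belongs to $\mathcal Z$;*

*(c) each non-dominated point lies in the cones of at most $(2a)^L(1+\Delta\log N)$ vertices of level less than $L$.*

*Proof.* We construct level $\ell+1$ from level $\ell$. Give every non-dominated point weight 1, and process the vertices $s$ of level $\ell$ in turn. Let $W=\mathcal Y_N\cap C(s)$. If $W=\emptyset$, give $s$ one child with the same apex. Otherwise, apply Lemma 2 with $\mu$ proportional to the current weights on $W$. The children of $s$ are the componentwise minima of $s$ with the apexes of the cover. Then multiply the weight of each $v\in W$ by $2^{(\mathrm{load}(v)-2a)/\Delta}$.

Part (a) holds because $\mathcal Z\subseteq\mathcal Z(W)$. A cone of level $L$ contains at most $N/\rho^L<1$ non-dominated points, which gives (b).

We have $2^x\le1+x$ on $[0,1]$ and $1+x\le2^{2x}$ for $x\ge0$. Each update thus multiplies the total weight of $W$ by at most $(1+a/\Delta)2^{-2a/\Delta}\le1$. Let $c_\ell(v)$ count the vertices of level $\ell$ whose cones contain $v$. The final weight of $v$ is $2^{(c_{\ell+1}(v)-2ac_\ell(v))/\Delta}$, and it is at most $N$. Hence

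$$c_{\ell+1}(v)\le2a\,c_\ell(v)+\Delta\log N.$$

Since $c_0(v)=1$ and $2a\ge2$, we get $c_\ell(v)\le(2a)^\ell(1+\Delta\log N)$. Summing over $\ell<L$ gives (c). □

### 5.2 Guards

A point far below the non-dominated set may lie in many cones of $\mathcal H$. We assign to it a few non-dominated points, called its *guards*, and will remove it from every cone that contains none of them.

For $p=3$, the proof rests on the fact that a tournament defined by the majority of three linear orders has a dominating set of size three (Alon et al., 2006). We include the short argument. For general $p$, it uses the idea of range trees (Bentley, 1979).

**Lemma 4.** *Let $g=3$ if $p=3$, and $g=(1+\log(N+1))^p$ otherwise. There are sets $\mathcal G(y)\subseteq\mathcal Y_N$ for $y\in\mathcal E$, and $\mathcal F(s)\subseteq\mathcal Z$ for $s\in\mathcal E$, each of size at most $g$, with the following property. If $y\leqq s$, then $C(s)$ contains a point of $\mathcal G(y)$ or $y$ lies below a point of $\mathcal F(s)$.*

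*Proof.* Let $p=3$. For each $k$, consider the points $v\in\mathcal Y_N$ with $v_i\le y_i$ for both $i\ne k$. If there are any, put one with smallest $v_k$ into $\mathcal G(y)$.

Fix $s$, and let $Q$ be the set of $y\in\mathcal E\cap C(s)$ with $\mathcal G(y)\cap C(s)=\emptyset$. We may assume $Q\ne\emptyset$. For $y\in Q$, raising any one component $y_k$ to $s_k$ gives a point of $\mathcal Z$, since otherwise the $k$th guard would lie in $C(s)$.

Sort $Q$ as $y^1,\dots,y^r$ by non-increasing first component. Let $j\ge1$ be the largest index for which some $y^*\in Q$ is at least as large as each of $y^1,\dots,y^j$ in both other components. Put $(s_1,y^*_2,y^*_3)$ into $\mathcal F(s)$. It lies above $y^1,\dots,y^j$.

If $j<r$, let $y'$ and $y''$ maximize the second and third component, respectively, among $y^1,\dots,y^{j+1}$. Add $(y'_1,y'_2,s_3)$ and $(y''_1,s_2,y''_3)$ to $\mathcal F(s)$. For $i>j$ we have $y^i_1\le\min\{y'_1,y''_1\}$. By the choice of $j$, we also have $y^i_2<y'_2$ or $y^i_3<y''_3$. Hence $y^i$ lies below one of the two added points.

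For $p\neq3$, store each $\mathcal E_k$ in a balanced binary search tree. Let $\Pi(y)$ be the product, over $k$, of the sets of values on the path from the root to $y_k$. Then $|\Pi(y)|\le g$. Let $\mathcal F(s)=\Pi(s)\cap\mathcal Z$. For each point of $\Pi(y)\setminus\mathcal Z$, put one non-dominated point below it into $\mathcal G(y)$.

If $y\leqq s$, the lowest common ancestors of $y_k$ and $s_k$ form a point $f\in\Pi(y)\cap\Pi(s)$ with $y\leqq f\leqq s$. If $f\in\mathcal Z$, then $f\in\mathcal F(s)$. Otherwise, the guard chosen for $f$ lies in $C(s)$. □

### 5.3 An algorithm to construct the tree

To *clear* a point $f\in\mathcal Z$, choose a local upper bound above it and append its tree from Definition 3 to every current leaf. If that tree branches on a variable that is already fixed, only the agreeing branch is used. This multiplies the number of nodes by at most $T$. Afterwards, no leaf relaxation has a solution with $z(x)\leqq f$.

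Algorithm 1 is first called with the root node and the root of $\mathcal H$. It has two versions, corresponding to the two parts of Lemma 2.

**Algorithm 1** Build$(\eta,s)$

> **Input:** A vertex $s$ of $\mathcal H$ and a node $\eta$ with that apex. All steps act on the subtree of $\eta$.
>
> **Step 1:** If $s$ has level $L$, clear $s$ and stop.
>
> **Step 2:** Clear the points of $\mathcal F(s)$.
>
> **Step 3:** In version (ii) only, clear each point of $\mathcal Z$ that is the componentwise minimum of some children of $s$.
>
> **Step 4:** At every current leaf, apply objective branching on the children of $s$. Call Build for each new node and its vertex.

**Proposition 2.** *Algorithm 1 produces a B&B tree of size at most $(2b)^LT^{\gamma L+1}$, where $\gamma=g$ in version (i) and $\gamma=g+b^3$ in version (ii). Its redundancy is at most*

$$1+g\Delta(2a)^L(1+\Delta\log N).\tag{6}$$

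*Proof.* By Lemma 3(a), Step 4 is a valid objective branching. By Lemma 3(b), Step 1 is possible, and it leaves empty search areas. Steps 2 and 3 clear at most $\gamma$ points. The largest size $S_\ell$ of a subtree built from level $\ell$ thus satisfies $S_L\le T$ and $S_\ell\le T^\gamma(1+bS_{\ell+1})$. This gives the size bound.

Label the input node of each call, and the nodes created in its Steps 1–3, with the vertex of $\mathcal H$ used in that call. Parallel nodes descend from different children of an objective branching node, so their labels differ. For a fixed point $y$, it therefore suffices to count the labels of nodes $\eta$ with $y\in\mathcal A(\eta)$. The root of $\mathcal H$ contributes one.

Any other such label is a child $s'$ of a vertex $s$, and $y$ lies below no point cleared in the call for $s$. Let $\bar y$ be the smallest point of $\mathcal E$ above $y$. Then $\bar y\leqq s$, and $\bar y$ lies below no point of $\mathcal F(s)$. By Lemma 4, $C(s)$ contains a guard of $\bar y$. By Lemma 3(c), there are at most $g(2a)^L(1+\Delta\log N)$ possible vertices $s$.

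Each of them has at most $\Delta$ children whose cones contain $y$. In version (i), this holds because $\Delta=b$. In version (ii), the componentwise minimum of these children lies above $y$, so it was not cleared in Step 3 and is not in $\mathcal Z$. Their cones therefore share a non-dominated point, and Lemma 3(a) applies. □

### 5.4 Implications of Proposition 2

**Theorem 4.** *For fixed $p$, every problem with at most $N$ non-dominated points has a B&B tree of size $T^{O(\log^{p+1}N)}$ and redundancy at most $N^{q-1+o(1)}$.*

*Proof.* Use version (i) with $L=\lceil\sqrt{\log N}\rceil$. Then $b=\Delta=2^{O(\sqrt{\log N})}$, $g=O(\log^pN)$ and $(2a)^L\le N^{q-1}(\log N)^{O(L)}$. Substitute these values in Proposition 2. □

**Theorem 5.** *There is a constant $c_0$ such that, for sufficiently large $N$, every tri-objective problem with at most $N$ non-dominated points has a B&B tree of redundancy at most $R$ and of size at most*

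*(a) $N^{1+o(1)}\,T^{O(\log N/\log R)}$, if $2^{c_0\sqrt{\log N}}\le R\le N$;*

*(b) $T^{N^{O(1/\log R)}}$, if $\log^4N\le R\le2^{\sqrt{\log N}}$.*

*Proof.* (a) Use version (i) with $L=\lceil4\log N/\log R\rceil$. For $c_0\ge5$ and large $N$, we have $L\le\sqrt{\log N}$. Here $g=3$, $a=O(1)$, $b=\Delta=O(\rho\log N)$ and $\rho^2\le4\sqrt R$. Thus (6) is at most $\sqrt R\cdot2^{O(\sqrt{\log N})}$, which is at most $R$ if $c_0$ is large. The size is at most $2N\cdot O(\log N)^L\cdot T^{3L+1}$.

(b) Use version (ii) with $L=\lfloor c\log R\rfloor$, for a small constant $c>0$. Then (6) is at most $2^{O(L)}\log^3N\le2^{O(L)}R^{3/4}\le R$. Since $\log R\le\sqrt{\log N}$, both $L$ and $b=O(\rho\log^2N)$ are at most $N^{O(1/\log R)}$. The size bound follows from Proposition 2. □

Let $\sigma(N,R)$ be the worst-case size of a smallest tree of redundancy at most $R$, over all tri-objective problems with at most $N$ non-dominated points and $T\le N$.

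**Corollary 1.** *Let $N$ be sufficiently large, $R$ an integer, and $\lambda=\log N/\log R$. Then*

$$\sigma(N,R)=\begin{cases}2^{2^{\Theta(\lambda)}}&\text{if }\log^4N\le R\le2^{\sqrt{\log N}/3},\\N^{\Theta(\lambda)}&\text{if }2^{c_0\sqrt{\log N}}\le R\le N.\end{cases}$$

*For problems with $T\le N$, the worst-case redundancy needed for quasi-polynomial size is $2^{\Theta(\sqrt{\log N})}$ if $p=3$, and $N^{q-1\pm o(1)}$ for fixed $p\ge4$.*

*Proof.* The first case follows from Theorems 1 and 5(b), because $\log N\le2^\lambda$ in that range. The second follows from Theorems 2 and 5(a). The first size exceeds every quasi-polynomial, while the second is quasi-polynomial, which gives the threshold for $p=3$. For $p\ge4$, combine Theorems 3 and 4. □

## 6 Conclusion

We have quantified the conflict between sparsity and small trees in objective branching. With three objectives, even polylogarithmic redundancy cannot guarantee a quasi-polynomial tree when every zone can be closed with nine nodes. The threshold is $2^{\Theta(\sqrt{\log N})}$, and with four or more objectives it becomes a power of $N$. These limits apply to every rule that fits Definition 1, so a better merging operation cannot remove them.

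Several questions remain. We have not determined the constant in the exponent of the tri-objective threshold, and Theorem 1 is not matched for $R<\log^4N$. Our hard instances have large coefficients, and the lower bounds do not cover cutting planes or branching constraints that bound objectives from below. Finally, Algorithm 1 needs the non-dominated set. It would be useful to know whether the same guarantees can be reached while that set is being discovered.

## References

P. Afshani and T. M. Chan. Optimal halfspace range reporting in three dimensions. In *Proceedings of SODA*, pages 180–186, 2009.

N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler. Dominating sets in $k$-majority tournaments. *Journal of Combinatorial Theory, Series B*, 96:374–387, 2006.

J. L. Bentley. Decomposable searching problems. *Information Processing Letters*, 8(5):244–251, 1979.

T. M. Chan. Optimal partition trees. *Discrete & Computational Geometry*, 47(4):661–690, 2012.

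T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proceedings of SODA*, pages 1576–1585, 2012.

V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

K. Dächert and K. Klamroth. A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *Journal of Global Optimization*, 61(4):643–676, 2015.

S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559, 2023.

N. Forget, S. L. Gadegaard, L. R. Nielsen, K. Klamroth, and A. Przybylski. Branch-and-bound and objective branching with three objectives. Preprint, Optimization Online, December 2020.

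N. Forget and S. N. Parragh. Enhancing branch-and-bound for multi-objective 0-1 programming. arXiv:2210.05385, 2022.

S. L. Gadegaard, L. R. Nielsen, and M. Ehrgott. Bi-objective branch-and-cut algorithms based on LP relaxation and bound sets. *INFORMS Journal on Computing*, 31(4):790–804, 2019.

R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6:105–109, 1974.

H. Kaplan, N. Rubin, M. Sharir, and E. Verbin. Efficient colored orthogonal range counting. *SIAM Journal on Computing*, 38(3):982–1011, 2008.

K. Klamroth, R. Lacour, and D. Vanderpooten. On the representation of the search region in multi-objective optimization. *European Journal of Operational Research*, 245:767–778, 2015.

J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2(3):169–186, 1992.

W. Mulzer and D. Werner. A lower bound for shallow partitions. arXiv:1201.2267, 2012.

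S. N. Parragh and F. Tricoire. Branch-and-bound for bi-objective integer programming. *INFORMS Journal on Computing*, 31(4):805–822, 2019.

F. Sourd and O. Spanjaard. A multiobjective branch-and-bound framework: Application to the biobjective spanning tree problem. *INFORMS Journal on Computing*, 20(3):472–484, 2008.

T. Stidsen, K. A. Andersen, and B. Dammann. A branch and bound algorithm for a class of biobjective mixed integer programs. *Management Science*, 60(4):1009–1032, 2014.

E. Welzl. On spanning trees with low crossing numbers. In *Data Structures and Efficient Algorithms*, Lecture Notes in Computer Science 594, pages 233–249. Springer, 1992.
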